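# A Pathwise Proof for Asynchronous Byzantine SGD (the case of Kardam)

Claude

*Autonomous unpublished manuscript*

## Abstract

Kardam (Damaskinos et al., 2018) is an asynchronous stochastic gradient descent (SGD) algorithm designed to tolerate Byzantine workers. Its main guarantee is that accepted gradients have controlled moments and lie in a cone around the true gradient, so that the algorithm converges at an explicit rate. We give a short proof of this guarantee. The Lipschitz filter only accepts vectors from a ball determined by the past, so the conditional mean of an accepted honest gradient lies in that ball too. This observation removes the randomness from the analysis. The cone, the moments, almost sure convergence and the rate then follow from one pathwise inequality, with no confinement argument and no martingale theorem.

The original statements need three premises that their proofs use without listing them. We state these premises, weaken two of them, and show by counterexamples that none can be dropped. We also correct the claimed order of the stabilization time.

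## 1. Introduction

A parameter server that applies gradients as they arrive faces two kinds of bad input: stale gradients from slow workers and arbitrary vectors from Byzantine ones. Kardam addresses both by filtering each gradient and then scaling it according to its age.

We refer to the statements of Damaskinos et al. (2018) with the prefix D. Their main result has two halves. Theorem D3 gives the correct cone and the moment bounds, on which the claim of almost sure convergence rests. Theorem D4 gives the convergence rate. The proof of the first goes through moment recursions and the global confinement theorem of Bottou (1998). The proof of the second expands the update over staleness classes and estimates the resulting diagonal and off-diagonal terms.

In this paper, we derive both halves from a single fact. If $v_t$ is the direction used in epoch $t$, then almost surely

$$\|v_t-\nabla Q(x_t)\|\le\beta+\varepsilon_t\|v_t\|.$$

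Here $\varepsilon_t$ is proportional to the recent step sizes, and $\beta$ bounds the bias of accepted honest gradients. The original proof takes $\beta=0$. Kardam is therefore gradient descent with a small relative error. We need neither the moment assumption nor the horizon assumption of the original, and for $\beta=0$ our rate has no constant error term.

We do not prove the statements literally as printed, because in that form they are false (Section 4). We prove their inequalities under premises that the original proof already uses, namely Assumptions 2–4 below. One clause cannot be kept even then: the stabilization time in Theorem D3 grows with the Lipschitz constant, whereas it is claimed to shrink.

## 2. Computing Model

A server trains a model in $\mathbb R^d$ with $n$ workers, of which at most $f$ are Byzantine, where $1\le f<n$. Byzantine workers know the whole execution and may collude. A message $[g,l]$ carries a vector $g$ and a timestamp $l$. If its sender is honest, $g$ estimates $\nabla Q(x_l)$. As in the original model, an execution has infinitely many epochs.

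**Definition 1** (Update). *In epoch $t$ the server accepts a collection $\mathcal G_t$ of $M$ messages, with timestamps $l\le t$, and sets*

$$x_{t+1}=x_t-\gamma_t\sum_{[g,l]\in\mathcal G_t}\Lambda(t-l)\,g=x_t-\eta_tv_t,\qquad \eta_t=\gamma_t\sum_{[g,l]\in\mathcal G_t}\Lambda(t-l).$$

*Here $\gamma_t>0$ is the learning rate, and the dampening function $\Lambda$ is positive and decreasing, with $\Lambda(0)=1$.*

Thus $v_t$ is a convex combination of the accepted gradients. In the fully asynchronous case $M=1$, it is the accepted gradient itself, called $\boldsymbol{Kar}_t$ in Theorem D3.

| Symbol | Meaning |
|---|---|
| $x_t,\ v_t,\ \eta_t$ | Model, update direction and effective step in epoch $t$ |
| $a_t$ | True gradient $\nabla Q(x_t)$ |
| $\delta_t$ | $K\lVert x_t-x_{t-1}\rVert$, equal to $K\eta_{t-1}\lVert v_{t-1}\rVert$ |
| $s^2$ | Variance bound $d\sigma^2$ of an honest estimate |
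| $\Delta$ | Initial gap $Q(x_1)-Q^*$ |

**Table 1: Notation.**

**Assumption 1** (Lipschitz gradient). *The cost $Q$ is bounded below by $Q^*$, and $\nabla Q$ is $K$-Lipschitz.*

**Assumption 2** (Bias after acceptance). *Let $[g,l]$ be the $m$-th message accepted in epoch $t$. Let $\mathcal F$ be generated by the history before that epoch and by the sender and timestamp of this message. If the sender is honest, then*

$$\|\mathbb E[g\mid\mathcal F]-\nabla Q(x_l)\|\le\beta.$$

**Assumption 3** (Staleness). *One of the following holds.*

*(a) Accepted honest gradients have staleness $t-l\le\tau$. In this case set $W=f+1+\tau$.*

*(b) Once an honest worker has a gradient accepted in epoch $t$, its later accepted gradients have timestamps at least $t$. In this case set $W=2n$.*

The proof of Theorem D3 takes an honest gradient accepted in epoch $j$ to be an unbiased estimate of $\nabla Q(x_j)$. That is the case $\beta=0$, $\tau=0$.

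Our assumptions allow more. A conditional mean-square error of at most $s^2$ gives $\beta=s$ without unbiasedness. Noise that is almost surely bounded by $\beta$ gives Assumption 2 under every scheduler. Case (b) covers the usual protocol in which a worker fetches the model after each delivery, and it allows **unbounded delays**.

## 3. Kardam

We first prove the error bound for the filtering component, and then deduce convergence for the dampened update.

### 3.1. Filtering Component

The filters need some history, so let them be in force from an epoch $t_0\ge2$ onward. Earlier updates are arbitrary.

**Lipschitz filter.** Each worker has an empirical coefficient: the distance between its last two gradients, divided by the distance between the corresponding models. Let $\hat K_t$ be the $(n-f)$-th smallest of these coefficients. A candidate $g$ passes if

$$\|g-v_{t-1}\|\le\hat K_t\|x_t-x_{t-1}\|.$$

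For $M=1$ this is the original test. For $M>1$ the original does not specify which gradient of the previous epoch is the reference, and we use their weighted mean $v_{t-1}$.

**Assumption 4** (Bounded threshold). $\hat K_t\le K$.

The proof of Theorem D3 uses this whenever it chains the filter inequalities. It holds automatically when honest gradients are exact, since at least $n-f$ coefficients are then at most $K$. Otherwise the server can enforce it by capping the threshold.

**Frequency filter.** A candidate is appended to the last $2f$ accepted gradients. It passes if no $f$ workers account for more than $f$ entries of this list.

The *window* of epoch $t$ is $\{t-W+1,\dots,t\}$.

**Lemma 1** (A recent honest gradient). *If $t\ge t_0+W$, then some honest message $[g,l]$ is accepted in an epoch $j$ such that both $j$ and $l$ are in the window of $t$.*

*Proof.* Fix a set $B$ of exactly $f$ workers that contains the Byzantine ones. By the frequency filter, $B$ sends at most $f$ of any $2f+1$ or fewer consecutive accepted gradients.

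In case (a), one of the last $f+1$ gradients accepted through epoch $t$ is therefore honest. It has $j\ge t-f$ and $l\ge t-f-\tau$.

In case (b), cut the last $2n$ accepted gradients into $q$ blocks of length $2f+1$ and a remainder of length $r\le 2f$. Then $B$ sent at most $qf+\min(r,f)\le n+f/2$ of them. The other $n-f$ workers sent at least $n-f/2>n-f$, so one of them sent two. The later of these two has its timestamp in the window. □

The next lemma is the only probabilistic step in the proofs of Theorems 1 and 2.

**Lemma 2** (The filter locates the true gradient). *Almost surely, every honest message $[g,l]$ accepted in an epoch $j\ge t_0$ satisfies*

$$\|v_{j-1}-a_l\|\le\beta+\delta_j.$$

*Proof.* By Assumption 4, $g$ lies in the closed ball with center $v_{j-1}$ and radius $\delta_j$. This ball is convex and determined by the past, so it also contains $\mathbb E[g\mid\mathcal F]$. By Assumption 2, that point is within $\beta$ of $a_l$. There are countably many accepted messages, so one null set covers them all. □

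**Definition 2** (Stable epoch). *Let $\varepsilon_t=4K\sum_{k=t-W}^{t}\eta_k$. Epoch $t$ is stable if $t\ge t_0+W$ and $\varepsilon_t\le\frac12$.*

Since $\eta_t\le M\gamma_t$, every deterministic schedule with $\gamma_t\to0$ has a deterministic time $t_r$ from which all epochs are stable. For example, if $\eta_t\le c/t$, one can take

$$t_r=W+\max\{t_0,\ 8cK(W+1)\}.$$

**Lemma 3** (Relative error). *Almost surely, every stable epoch satisfies*

$$\|v_t-a_t\|\le\beta+\varepsilon_t\|v_t\|. \tag{1}$$

*Proof.* Let $S$ be the sum of $\delta_k$ over the window of $t$. For $k$ in the window, the filter gives $\|v_k-v_{k-1}\|\le\delta_k$, and Assumption 1 gives $\|a_k-a_{k-1}\|\le\delta_k$. Hence

$$\|v_t-v_k\|\le S\quad\text{and}\quad\|a_t-a_k\|\le S\qquad\text{for }t-W\le k\le t.$$

Take $j$ and $l$ from Lemma 1. By Lemma 2,

$$\|v_t-a_t\|\le\|v_t-v_{j-1}\|+\|v_{j-1}-a_l\|+\|a_l-a_t\|\le\beta+3S.$$

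Finally,

$$S=K\sum_{k=t-W}^{t-1}\eta_k\|v_k\|\le\frac{\varepsilon_t}{4}\big(\|v_t\|+S\big),$$

so $3S\le(4-\varepsilon_t)S\le\varepsilon_t\|v_t\|$. □

We will use (1) in squared form. Put $\beta_t=\beta\sqrt{1+4\varepsilon_t^2}$. By Cauchy–Schwarz and $\varepsilon_t\le\frac12$,

$$\|v_t-a_t\|^2\le\frac{\beta^2}{1-2\varepsilon_t^2}+\frac12\|v_t\|^2\le\beta_t^2+\frac12\|v_t\|^2. \tag{2}$$

**Theorem 1** (Correct cone and bounded moments). *Under Assumptions 1–4, almost surely, every stable epoch satisfies*

$$\langle v_t,a_t\rangle\ge\tfrac12\big(\|a_t\|^2-\beta_t^2\big)$$

*and, for every $r\ge1$,*

$$\|v_t\|^r\le4^r\big(\beta+\|\nabla Q(0)\|\big)^r+(4K)^r\|x_t\|^r.$$

*Proof.* For the cone, insert (2) into $2\langle v_t,a_t\rangle=\|a_t\|^2+\|v_t\|^2-\|v_t-a_t\|^2$. For the moments, (1) gives

$$\|v_t\|\le2\big(\beta+\|a_t\|\big)\le2\big(\beta+\|\nabla Q(0)\|+K\|x_t\|\big). \tag{3}$$

Now use $(y+z)^r\le2^r(y^r+z^r)$. □

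**Remark 1** (Theorem D3). Take $\beta=0$ and $t\ge t_r$. The past determines $x_t$, so taking the expectation $\mathbb E_t$ conditioned on the past gives

$$\mathbb E_t\|v_t\|^r\le A_r'+B_r'\|x_t\|^r,\qquad \langle\mathbb E_tv_t,a_t\rangle\ge\frac12\|a_t\|^2\ge\frac12\Big(1-\frac{\sqrt d\,\sigma}{\|a_t\|}\Big)\|a_t\|^2,$$

where the last expression requires $a_t\ne0$. These are the two inequalities of Theorem D3, with explicit constants.

If only the variance bound is granted, so that $\beta=s$, the lower bound becomes $\frac12(1-\beta_t/\|a_t\|)\|a_t\|^2$ whenever $\|a_t\|>\beta_t$. Moreover, $\beta_t\to\sqrt d\,\sigma$ as the steps tend to zero.

### 3.2. Dampening Component

**Definition 3** (Adaptive learning rate). *For a horizon $T$ and $s,\Delta>0$, Kardam uses $\gamma_t=\gamma\mu_t$, where*

$$\gamma=\sqrt{\frac{\Delta}{KTMs^2}},\qquad\mu_t=\frac{M}{\sum_{[g,l]\in\mathcal G_t}\Lambda(t-l)}.$$

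With this choice the effective step is the constant $\eta=M\gamma$, and

$$\frac{2\Delta}{\eta T}=2\gamma Ks^2. \tag{4}$$

The original analysis restarts the clock at the stabilization time. Theorem D4 then asserts, under a prerequisite on the steps and delays, that

$$\frac1T\sum_{t=1}^T\mathbb E\|a_t\|^2\le(2+\mu_{\max}+\gamma KM\chi\mu_{\max})\,\gamma Ks^2+(s+KD)^2. \tag{5}$$

Here $\mu_{\max}=\max_t\mu_t$, the constant $\chi$ bounds $u\Lambda(u)$ over the staleness values $u$, and $D$ is a confinement constant.

We need one standard inequality. Assumption 1 gives $Q(x_{t+1})\le Q(x_t)-\eta_t\langle a_t,v_t\rangle+\frac K2\eta_t^2\|v_t\|^2$. Expanding the inner product as in Theorem 1 turns this into

$$\|a_t\|^2\le\frac2{\eta_t}\big(Q(x_t)-Q(x_{t+1})\big)+\|v_t-a_t\|^2-(1-K\eta_t)\|v_t\|^2. \tag{6}$$

**Theorem 2** (Convergence guarantee). *Under Assumptions 1–4, the following hold almost surely.*

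*(i) Suppose $T$ consecutive stable epochs, renumbered $1,\dots,T$, use the rate of Definition 3. Let $\varepsilon$ be the largest $\varepsilon_t$ among them. Then*

$$\frac1T\sum_{t=1}^T\|a_t\|^2\le2\gamma Ks^2+(1+4\varepsilon^2)\beta^2.$$

*(ii) If $\beta=0$, all sufficiently late epochs are stable, and $\sum_t\eta_t=\infty$, then $\nabla Q(x_t)\to0$.*

*Proof.* A stable epoch has $K\eta_t\le\frac18$, so (2) and (6) give

$$\|a_t\|^2\le\frac2{\eta_t}\big(Q(x_t)-Q(x_{t+1})\big)+\beta_t^2.$$

Averaging over $t$ and using (4) proves (i).

For (ii), the same inequality gives $\sum_t\eta_t\|a_t\|^2<\infty$. By (3), $\|a_{t+1}-a_t\|\le2K\eta_t\|a_t\|$ in stable epochs. Hence

$$\big|\|a_{t+1}\|^2-\|a_t\|^2\big|\le5K\eta_t\|a_t\|^2.$$

The right side is summable, so $\|a_t\|^2$ converges. The limit is zero because $\sum_t\eta_t=\infty$. □

**Remark 2** (Theorem D4). For $\beta=0$, part (i) gives the bound $2\gamma Ks^2=2s\sqrt{K\Delta/(TM)}$, which is only the first term of (5). For $\beta=s$, it gives (5) as soon as $2\varepsilon s\le KD$.

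The $T$ epochs are stable if they follow $W$ filtered epochs with steps at most $1/(8K(W+1))$, and if $T\ge64(W+1)^2MK\Delta/s^2$.

**Remark 3** (Byzantine resilience). The conclusion of part (ii) is the original definition of Byzantine resilience. Its step conditions hold for every nonincreasing schedule with $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Indeed, by Lemma 1, the window of $t$ contains an epoch $j$ with $\eta_j\ge\Lambda(W)\gamma_t$.

**The rate without the filters.** Theorem D4 can also be read as a separate statement about the update rule, with the noise assumptions imposed on every accepted gradient and with its prerequisite in place of stability. This version also follows quickly from (6).

Let $\boldsymbol\Lambda_k$ be the set of dampening values in epoch $k$, and let $n_{k\lambda}$ count the messages with value $\lambda$. Put

$$C_k=\sum_{t>k}\ \sum_{[g,l]\in\mathcal G_t,\ l\le k}\gamma_t\Lambda(t-l)\,(t-l).$$

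The prerequisite is

$$\lambda^2|\boldsymbol\Lambda_k|\,\gamma_k^2\,(K+K^2C_k)\le\frac{\gamma_k\lambda}{n_{k\lambda}}\qquad\text{for all }k\le T,\ \lambda\in\boldsymbol\Lambda_k. \tag{7}$$

For $M=1$ this is exactly the printed condition. For $M>1$ the original prints its sum over $\lambda$. Its proof needs the termwise form (7), because each term multiplies a different squared norm.

**Theorem 3** (Rate under the original prerequisite). *Suppose that Assumption 1 and (7) hold, that $x_1$ is fixed, that timestamps are at least $1$, and that the rate is that of Definition 3. Let $\mathcal H_t$ be generated by the past and the timestamps of epoch $t$. Suppose every $[g,l]\in\mathcal G_t$ satisfies $\mathbb E[\|g-a_l\|^2\mid\mathcal H_t]\le s^2$.*

*If every such message also satisfies $\mathbb E[g\mid\mathcal H_t]=a_l$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|a_t\|^2\le2\gamma Ks^2+s^2.$$

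*If instead every such message satisfies $\|x_t-x_l\|\le D$, the same bound holds with $2KDs$ added. In both cases (5) follows.*

*Proof.* Multiply (7) by $n_{k\lambda}/(\gamma_k\lambda|\boldsymbol\Lambda_k|)$ and sum over $\lambda$. This gives $K\eta+K^2\eta C_k\le1$.

Give each $[g,l]\in\mathcal G_t$ the weight $w=\gamma_t\Lambda(t-l)/\eta$, so that the weights sum to one. Then $v_t-a_t=b_t+e_t$, where

$$b_t=\sum_{\mathcal G_t}w\,(a_l-a_t),\qquad e_t=\sum_{\mathcal G_t}w\,(g-a_l).$$

By convexity, Cauchy–Schwarz and an exchange of sums,

$$\sum_{t\le T}\|b_t\|^2\le K^2\eta^2\sum_{t\le T}\sum_{\mathcal G_t}w\,(t-l)\sum_{k=l}^{t-1}\|v_k\|^2\le K^2\eta\sum_{k\le T}C_k\|v_k\|^2\le(1-K\eta)\sum_{k\le T}\|v_k\|^2.$$

Summing (6) therefore leaves

$$\sum_{t\le T}\|a_t\|^2\le\frac{2\Delta}{\eta}+\sum_{t\le T}\big(\|e_t\|^2+2\langle b_t,e_t\rangle\big).$$

All these vectors are square integrable, by induction on $t$. Convexity gives $\mathbb E\|e_t\|^2\le s^2$. In the first case $\mathbb E\langle b_t,e_t\rangle=0$, since $b_t$ is $\mathcal H_t$-measurable. In the second case $\|b_t\|\le KD$, so $\mathbb E\langle b_t,e_t\rangle\le KDs$. Divide by $T$ and use (4). □

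The first case is the one in which the original computation takes place, since it replaces the mean of each accepted gradient by $a_l$. The second case allows bias, with $D$ bounding a distance between iterates rather than a radius.

## 4. Counterexamples

We show that each of Assumptions 2–4 is needed even when the other two hold, and that the printed stabilization time is incorrect.

Take $d=M=f=1$ and $n=5$. Use the adaptive factor $\mu_t$ with baseline $1/t$, so that $\eta_t=1/t$. Unless stated otherwise, $Q$ is a positive function with

$$Q'(x)=\max(-1,\min(1,x)).$$

Then $K=1$, and the original horizon assumption holds for every $D>0$. Noise, when present, is an additive variable $\zeta$ equal to $\pm2$ with probability $p$ each and to $0$ otherwise. We take $p$ small, so that $s^2=8p<1$. All five assumptions of the original paper hold.

Two facts are used throughout. Honest workers who take turns pass the frequency filter. A candidate equal to the previous accepted gradient passes the Lipschitz filter.

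**Selection bias (Assumption 2).** Cap the threshold at $K$ and let $x_1=1$. The Byzantine worker opens with $-1$, which cannot be tested against any earlier gradient. An honest worker would send the same value with probability $p$. The honest workers then take turns, each resampling at the current model until it is accepted.

Their candidates are $-1$, $1$ and $3$. The filter has radius at most $1$, so only $-1$ passes. Hence $v_t=-1$ and $Q'(x_t)=1$ forever, and both the cone and convergence fail.

With the rate of Definition 3 and large $T$, the same execution satisfies (7) and violates (5). The left side of (5) is $1$, while the right side tends to $(s+D)^2$, which is below $1$ for a small horizon $D$. No larger constant confines the iterates uniformly in $T$.

**Unrestricted staleness (Assumption 3).** Let all five workers be honest and exact. They take turns, and epoch $t$ uses the model $x_{\lceil t/5\rceil}$. Given $m$, start at $x_1=1+\sum_{k<m}1/k$.

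Then $x_l\ge1$ for $l\le m$, so the first $5m$ gradients equal $1$ and are all accepted. But $x_{5m}\le1-\ln5<0$, so $v_{5m}Q'(x_{5m})<0$. The cone thus fails at an arbitrarily late epoch, for the unmodified algorithm, without noise or attackers.

**Unbounded threshold (Assumption 4).** Fix a large $t$, and start far enough to the right that $x_t\ge1$. Let all gradients accepted before epoch $t$ be honest, fresh and exact. The worker accepted in epoch $t-2$ sends another gradient in epoch $t-1$, computed at $x_{t-1}$ with noise $\zeta$.

The frequency filter rejects this gradient. With probability $2p$, however, that worker's coefficient becomes $2(t-2)$. The Byzantine worker then reports a larger coefficient, which makes $\hat K_t=2(t-2)$. It sends $-\frac12$, which passes because $\frac32(t-1)\le2(t-2)$. On this event, which is determined by the past, $\mathbb E_tv_t=-\frac12$ while $Q'(x_t)=1>s$.

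**Stabilization time.** Theorem D3 claims $t_r\in\mathcal O(1/(K\sqrt{|\xi|}))$, where $|\xi|$ is the batch size. Take $Q(x)=1+Kx^2/2$ and $x_1=1$. Let $K$ be large and transcendental, so that the iterates are nonzero and distinct.

Fresh, exact honest gradients all have coefficient $K$ and pass the filter. At $t=\lceil K\rceil$, the iterate $x_t=(1-\frac K{t-1})x_{t-1}$ has the opposite sign to $x_{t-1}$. A Byzantine worker that now repeats $v_{t-1}$ is accepted, and $v_tQ'(x_t)<0$. So $t_r>K$ even under Assumptions 1–4. The linear dependence on $K$ given after Definition 2 is therefore of the right order.

## 5. Related Work and Concluding Remarks

We know of no other proof of Theorems D3 and D4 than the original one. We discuss below the ideas we borrow and the later work on the same problem.

**The original analysis.** The filters, and the idea of chaining the Lipschitz test back to a recent honest gradient, are due to Damaskinos et al. (2018). The cone-and-moments criterion comes from Blanchard et al. (2017). Our proof adds two steps. Lemma 2 turns an assumption about a mean into a pathwise bound. Lemma 3 bounds the recent path length by the current update rather than by a global constant, which makes confinement unnecessary.

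**Inexact gradient descent.** Once (1) is known, the remaining steps are classical. See Bertsekas and Tsitsiklis (2000) for gradient methods with errors, and Ajalloeian and Stich (2020) and Vasin et al. (2025) for combined absolute and relative errors. Inequality (6) appears, for example, in Li et al. (2021). The end of the proof of Theorem 2 is a deterministic form of an argument of Bottou (1998).

**Asynchronous SGD.** The exchange of sums in Theorem 3 follows Lian et al. (2015) and also occurs in the original proof. We shorten it by applying it to the actual updates $v_k$, which avoids splitting past updates into signal and noise. The principle behind Assumption 3(b), that the number of workers can replace the maximum delay, is developed by Koloskova et al. (2022) and Mishchenko et al. (2022).

**Asynchronous Byzantine learning.** Xie et al. (2020) point out that Kardam's threat model restricts staleness. Yang and Li (2021) observe experimentally that Kardam discards many honest gradients and can fail under attack. These papers, like Dahan and Levy (2024) and Otsuka et al. (2026), prove guarantees for different algorithms.

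**What the guarantee means.** Our proof also shows how strong the original premises are. If $\beta=0$, Lemma 2 places every accepted honest gradient within $2\delta_t$ of the gradient it estimates. Unbiasedness after filtering thus forces the accepted noise to shrink with the step, which explains why convergence holds pathwise. For persistent noise, the relevant statements are those with $\beta>0$.

Finally, our results count accepted updates. They do not show that the filters keep accepting gradients, which the model takes for granted, and they do not address the slowdown bound of Theorem D1.
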